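# A SHORT PROOF OF A COMPARISON THEOREM FOR THE PRECONDITIONED AOR METHOD FOR Z-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-L-U$ be a Z-matrix with unit diagonal and $0<\sum_{k\ne i}a_{ik}a_{ki}<1$ for all $i$. For AOR parameters $0\le r\le w\le 1$, $w\neq0$, a theorem of Wang, Zhang and Tan says that the preconditioner $I+L+U$ strictly decreases, preserves or strictly increases the spectral radius of the iteration matrix, according as that radius is below, equal to or above one. We deduce this theorem, with an explicit bound, from one entrywise matrix inequality. Irreducibility is neither assumed nor used. An example shows that their further comparison, between two preconditioners, is false as stated.

*AMS Mathematics Subject Classification:* 65F10.

*Key words and phrases:* Z-matrix, AOR method, preconditioner, spectral radius, comparison theorem.

## 1. Introduction

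Consider a linear system $Ax=b$ whose $n\times n$ matrix is a Z-matrix, that is, $a_{ij}\le0$ for $i\ne j$, and has unit diagonal. Write $A=I-L-U$, with $L\ge0$ strictly lower triangular and $U\ge0$ strictly upper triangular. All inequalities between matrices or vectors are entrywise. The AOR method has the iteration matrix

$$L_{r,w}=(I-rL)^{-1}[(1-w)I+(w-r)L+wU]. \tag{1}$$

Wang, Zhang and Tan [8] multiply the system by $P'=I+L+U$. The coefficient matrix becomes

$$\bar A=P'A=I-(L+U)^2=\bar D-\bar L-\bar U, \tag{2}$$

with $\bar D$ diagonal, $\bar L$ strictly lower triangular and $\bar U$ strictly upper triangular. Its AOR matrix is

$$\bar L_{r,w}=(\bar D-r\bar L)^{-1}[(1-w)\bar D+(w-r)\bar L+w\bar U]. \tag{3}$$

Taking $w=r$ gives the SOR matrices $L_r,\bar L_r$, and taking $w=r=1$ gives the Gauss–Seidel matrices $T,\bar T$. The main result of [8] is the following.

**Theorem ([8, Theorem 2.3]).** *Let $A$ be a Z-matrix with unit diagonal such that*

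$$0<\sum_{k\ne i}a_{ik}a_{ki}<1,\qquad i=1,\dots,n, \tag{4}$$

*and let $0\le r\le w\le1$, $w\ne0$. Then*

1. $\rho(\bar L_{r,w})>\rho(L_{r,w})$ *if* $\rho(L_{r,w})>1$;
2. $\rho(\bar L_{r,w})=\rho(L_{r,w})$ *if* $\rho(L_{r,w})=1$;
3. $\rho(\bar L_{r,w})<\rho(L_{r,w})$ *if* $\rho(L_{r,w})<1$.

The proof in [8] expands $\bar L_{r,w}x-\rho(L_{r,w})x$ for a positive eigenvector $x$ of $L_{r,w}$. It relies on the assertion that (4) makes both iteration matrices irreducible, which is false (Example 4.1).

Song [5], building on Wang and Song [9], carries out such an expansion for a general class of preconditioners. With a lemma on positive eigenvectors and an approximation by irreducible matrices, he proves the non-strict comparison [5, Theorem 3.1]. His strict comparison [5, Theorem 3.3] assumes that $A$ is irreducible and treats $r<1$ and $r=1$ under separate conditions. Salkuyeh, Hasani and Beik [4] work in the convergent case. They view a splitting of the preconditioned matrix as a splitting of $A$ and apply a comparison theorem of Woźnicki. They too invoke irreducibility for strictness.

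In this paper the expansion is replaced by the inequality

$$\bar D-r\bar L\le d\,(I+rL)(I-rL),$$

where $d<1$ is the largest diagonal entry of $\bar A$. Strictness comes from the number $d$, so we need no positive eigenvector, no graph argument and no separate treatment of the Gauss–Seidel method. From the theory of splittings [2, 11] we borrow the idea of comparing the inverses of the splitting matrices by means of left and right Perron vectors, but we use none of its theorems.

## 2. Comparison of the AOR method preconditioned by $P'$ with the classical AOR method

Besides the continuity of the spectral radius, we use only the following textbook facts.

**Lemma 2.1 (see [1, 6]).** *Let $X\ge0$ be a square matrix.*

1. *There is a nonzero vector $x\ge0$ with $Xx=\rho(X)x$.*
2. *If $Xx\ge\alpha x$ for a nonzero vector $x\ge0$, then $\rho(X)\ge\alpha$.*

Part 1 is the weak form of the Perron–Frobenius theorem, and we call such an $x$ a Perron vector. Part 2 holds because $X^kx\ge\alpha^kx$ for all $k$ when $\alpha>0$. By transposition, both parts hold for row vectors. Together they show that $0\le X\le Y$ implies $\rho(X)\le\rho(Y)$.

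The next theorem contains [8, Theorem 2.3], since $0<d<1$.

**Theorem 2.1.** *Let $A$ be a Z-matrix with unit diagonal satisfying (4), and let $0\le r\le1$, $0<w\le1$. Put*

$$\lambda=\rho(L_{r,w}),\qquad \mu=\rho(\bar L_{r,w}),\qquad d=1-\min_i\sum_{k\ne i}a_{ik}a_{ki}.$$

*Then*

1. $\mu-1\ge(\lambda-1)/d$ *if* $\lambda>1$;
2. $\mu=1$ *if* $\lambda=1$;
3. $1-\mu\ge(1-\lambda)/d$ *if* $\lambda<1$.

**Proof.** By (2) and (4), the diagonal entries of $\bar D$ lie in $(0,d]$, and $\bar L\ge L^2$, $\bar U\ge0$. Thus $I-rL$ and $\bar D-r\bar L$ are triangular Z-matrices with positive diagonal, so their inverses are nonnegative. Set

$$G=w(I-rL)^{-1},\qquad H=w(\bar D-r\bar L)^{-1}P',\qquad K=I-AG.$$

The three matrices

$$
\begin{aligned}
L_{r,w}&=I-GA=(1-w)I+G[(1-r)L+U],\\
K&=I-AG=(1-w)I+[(1-r)L+U]G,\\
\bar L_{r,w}&=I-HA=(1-w)I+w(\bar D-r\bar L)^{-1}[(1-r)\bar L+\bar U]
\end{aligned}\tag{5}
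$$

are nonnegative, and $\rho(K)=\lambda$ because $K=G^{-1}L_{r,w}G$. Moreover,

$$\bar D-r\bar L\le d(I-r^2L^2)=d(I+rL)(I-rL). \tag{6}$$

Multiply (6) by $(\bar D-r\bar L)^{-1}$ on the left and by $G$ on the right. Since $I+rL\le P'$, we get

$$G\le dH. \tag{7}$$

*Suppose $\lambda\ge1$.* Let $z$ be a Perron vector of $K$. Then $x=Gz$ is nonnegative and nonzero, and $Ax=(1-\lambda)z$. By (7),

$$\bar L_{r,w}x=x+(\lambda-1)Hz\ge\Big(1+\frac{\lambda-1}{d}\Big)x.$$

Lemma 2.1 gives assertion 1, and also $\mu\ge1$ when $\lambda=1$.

*Suppose $\lambda<1$.* Let $y^T$ be a left Perron vector of $\bar L_{r,w}$. Then $u^T=y^TH$ is nonnegative and nonzero by (7), and $u^TA=(1-\mu)y^T$. Hence

$$u^TK=u^T-(1-\mu)y^TG.$$

If $\mu\ge1$, this gives $u^TK\ge u^T$, contrary to $\lambda<1$. So $\mu<1$, and (7) gives $u^TK\ge[1-d(1-\mu)]u^T$. Thus $\lambda\ge1-d(1-\mu)$, which is assertion 3.

*Suppose $\lambda=1$.* It remains to show that $\mu\le1$. For $0<s<1$ the matrix $I-s(L+U)$ also satisfies (4). Denote its iteration matrices by $L_{r,w}(s)$ and $\bar L_{r,w}(s)$. Since $(I-srL)^{-1}=\sum_{k<n}(srL)^k\le(I-rL)^{-1}$, the first line of (5) gives

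$$0\le L_{r,w}(s)\le sL_{r,w}+(1-s)(1-w)I.$$

Therefore $\rho(L_{r,w}(s))\le s+(1-s)(1-w)<1$, and $\rho(\bar L_{r,w}(s))<1$ by assertion 3. Letting $s\to1$ gives $\mu\le1$. □

Specializing the parameters gives the two corollaries in [8, Section 2].

**Corollary 2.1.** *Let $A$ be a Z-matrix with unit diagonal satisfying (4), and let $0<r\le1$. Then exactly one of the following holds:*

$$\rho(\bar L_r)>\rho(L_r)>1,\qquad \rho(\bar L_r)=\rho(L_r)=1,\qquad \rho(\bar L_r)<\rho(L_r)<1.$$

**Corollary 2.2.** *For the same $A$, exactly one of the following holds:*

$$\rho(\bar T)>\rho(T)>1,\qquad \rho(\bar T)=\rho(T)=1,\qquad \rho(\bar T)<\rho(T)<1.$$

**Remark 1.** The condition $r\le w$ was not needed. This wider range of parameters, and the first line of (5), also appear in [5].

## 3. Comparison results for a preconditioner $P=I+S$

Let $P=I+S$ with $0\le S\le L+U$. Split $\hat A=PA=\hat D-\hat L-\hat U$ into its diagonal and strictly triangular parts, and let $\hat L_{r,w}$ and $\hat T$ be its AOR and Gauss–Seidel matrices. The proof above applies to these preconditioners as well.

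**Theorem 3.1.** *Let $A$ be a Z-matrix with unit diagonal, and let $0\le S\le L+U$, $0\le r\le1$, $0<w\le1$. Suppose that all diagonal entries of $\hat A$ lie in $(0,1)$, and let $d$ be the largest. Then assertions 1–3 of Theorem 2.1 hold with $\lambda=\rho(L_{r,w})$ and $\mu=\rho(\hat L_{r,w})$.*

**Proof.** Let $S_L$ be the strictly lower triangular part of $S$. From

$$\hat A=I-(L+U-S)-S(L+U)$$

we get $\hat U\ge0$ and $\hat L\ge L-S_L+S_LL\ge0$. Hence

$$\hat D-r\hat L\le d(I-r\hat L)\le d(I+rS_L)(I-rL),\qquad I+rS_L\le P.$$

This replaces (6) and gives (7) for $H=w(\hat D-r\hat L)^{-1}P$. The cases $\lambda\ge1$ and $\lambda<1$ are unchanged. In the last step, precondition $I-s(L+U)$ by $I+sS$. The diagonal of the product is $I-s^2(I-\hat D)$, so its entries still lie in $(0,1)$. □

The preconditioner of Noutsos and Tzoumas [3] is the case in which row $i$ of $S$ retains only the entry $-a_{ik_i}$, for a chosen $k_i\ne i$. The hypothesis then reads $0<a_{ik_i}a_{k_ii}<1$ for all $i$. Thus Theorem 3.1 contains the SOR theorem of Wang, Huang and Fu [10], as quoted in [8].

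## 4. Examples

**Example 4.1.** Let

$$A=\begin{pmatrix}1&-a\\-a&1\end{pmatrix},\qquad 0<a<1.$$

Then (4) holds, $d=1-a^2$ and $\bar A=dI$. For $r=w=1$ we have $\lambda=a^2$ and $\mu=0$, so equality holds in assertion 3 of Theorem 2.1. The matrix $\bar L_{r,w}=(1-w)I$ is reducible, contrary to [8, Theorem 2.2]. The direct sum of two copies of $A$ shows that (4) does not make the coefficient matrix irreducible either.

**Example 4.2.** Let $P$ be the preconditioner of [3]. Theorem 3.1 of [8] asserts, under (4), that $\rho(\bar L_{r,w})<\rho(\hat L_{r,w})$ if $\rho(L_{r,w})<1$, and that $\rho(\bar L_{r,w})\ge\rho(\hat L_{r,w})$ otherwise. Take $r=w=1$, $(k_1,\dots,k_5)=(2,4,2,1,3)$ and

$$A=\begin{pmatrix}
1&-\delta&-\delta&-\delta&-t\\
-\delta&1&-\delta&-t&-\delta\\
-\delta&-t&1&-\delta&-\delta\\
-t&-\delta&-\delta&1&-\delta\\
-\delta&-\delta&-t&-\delta&1
\end{pmatrix},\qquad t>0.$$

Every sum in (4) equals $2t\delta+2\delta^2$. So for small $\delta>0$, both (4) and $0<a_{ik_i}a_{k_ii}<1$ hold.

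At $\delta=0$ the matrices $A$, $\bar A$ and $\hat A$ have unit diagonal, and the off-diagonal entries of each contain exactly one directed cycle. Expanding $\det(\xi(I-L)-U)$ and its two analogues gives Table 1.

**Table 1.** The Gauss–Seidel matrices at $\delta=0$

| Matrix | Cycle in the coefficient matrix | Characteristic polynomial | Spectral radius |
|---|---|---|---|
| $T$ | $1\to5\to3\to2\to4\to1$ | $\xi^5-t^5\xi^3$ | $t^{5/2}$ |
| $\bar T$ | $1\to3\to4\to5\to2\to1$ | $\xi^5-t^{10}\xi^2$ | $t^{10/3}$ |
| $\hat T$ | $1\to5\to2\to1$ | $\xi^5-t^5\xi^4$ | $t^5$ |

By continuity, for all sufficiently small $\delta>0$,

$$\rho(\hat T)<\rho(\bar T)<\rho(T)<1\quad\text{if }t=\tfrac12,\qquad\quad \rho(\hat T)>\rho(\bar T)>\rho(T)>1\quad\text{if }t=2.$$

Hence both parts of [8, Theorem 3.1] fail.

**Remark 2.** In Example 4.2 each preconditioned method compares with the classical one in the manner of the Stein–Rosenberg theorem [7], as Theorems 2.1 and 3.1 above require. Ranking $P'$ against $P$ needs a further hypothesis. One such hypothesis, for the convergent case, is given in [4, Theorem 2.3].
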